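# UCB and Thompson Sampling with Feedback Graphs: Settling the Extra Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with an undirected feedback graph, where pulling an arm also reveals the rewards of its neighbors. The best known independent-set regret bound for the standard algorithms UCB-N and TS-N is $O(W\ln(2\alpha)\ln(KT))$. Here $\alpha$ is the independence number and $W$ is the largest total inverse gap of an independent set. Whether the factor $\ln\alpha$ is needed has been an open question. We prove that both algorithms need it. We then show that it multiplies $\ln T$ when UCB-N is tuned to the horizon, but enters only an additive term for anytime UCB-N and for TS-N. In particular, the asymptotic regret of TS-N on every graph is at most the Lai–Robbins regret of its hardest independent set.

## 1 Introduction

In many decision-making problems, trying one action is informative about others. This is modeled by an undirected graph $\mathcal G$ on $K$ arms. In each round $t=1,\dots,T$, the learner pulls an arm $A_t$ and observes a reward from every arm in its closed neighborhood $\mathcal N(A_t)$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu_*-\mu_i$, where $\mu_*=\max_i\mu_i$. The objective is to minimize the regret
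$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$

The simplest algorithms run UCB or Thompson sampling on all observed rewards. They are called UCB-N and TS-N, and they need no prior knowledge of $\mathcal G$. Their regret is measured against the following quantity.

**Definition 1 (Weighted Independence Number).** Let $\mathcal I$ be the family of independent sets of suboptimal arms. Then
$$W=\max_{I\in\mathcal I}\sum_{i\in I}\frac1{\Delta_i}.$$

Lykouris, Tardos and Wali (2020) proved regret $O(W\ln T\ln(KT))$ for both algorithms, and asked whether the extra logarithm can be removed. Mehta (2023) reduced it from $\ln T$ to $\log_2\alpha+3$, where $\alpha$ is the independence number of $\mathcal G$. Mehta conjectured that phase-based analyses cannot do better, and left open whether the algorithms themselves need this factor.

**Contributions.** Our first contribution answers this question. On a family of instances with $\alpha\to\infty$, both UCB-N and TS-N have regret $\Omega(W\ln\alpha\ln(KT))$. If UCB-N is tuned to the horizon, this holds for all large $T$ on the same instance.

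Next, we show that anytime UCB-N and TS-N pay the factor only in a term that does not grow with $T$. If $\Delta$ is the smallest positive gap, their regret is
$$O\big(W\ln T+W\ln(2\alpha)\ln(K/\Delta)\big),$$
where for TS-N the last logarithm also contains $1/(1-\mu_*)$. Neither term can be dropped. For TS-N we also obtain a sharp leading constant.

The upper-bound argument resembles one that Dubey and Pentland (2020) used for cooperating agents who pool raw samples over a network. They charge the pulls of a whole neighborhood to a *leader* from an independent set. They also bound an agent's sample count from *both* sides, and the slack, which for them is communication delay, costs only an additive term. Here arms take the place of agents. The difficulty is that different arms need very different numbers of samples, so the leaders must change with both time and scale.

## 2 Related Work

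**Bandits with Feedback Graphs.** The model is due to Mannor and Shamir (2011), and Alon et al. (2017) study its adversarial version. Caron et al. (2012) introduced UCB-N and bounded its regret through clique covers. Hu, Mehta and Pan (2019) gave clique-cover bounds for TS-N. Buccapatnam et al. (2014) plan exploration using a known graph, and Cohen et al. (2016) give an elimination algorithm for unknown graphs. Our lower bounds concern UCB-N and TS-N, and make no claim about those methods.

**Techniques.** Lemma 1 extends the layering argument of Lykouris et al. (2020) to pulls of unequal thickness. The separate treatment of large gaps in Corollary 1 follows Mehta (2023). Definition 2 is the leaky-bucket condition of Cruz (1991). Our hard graphs consist of unbalanced, randomly joined levels, a device used by Pyber, Rödl and Szemerédi (1995) and by Dvořák, Ossona de Mendez and Wu (2020). To control underestimation of the best arm by Thompson sampling, we use an argument and a lemma of Agrawal and Goyal (2017).

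## 3 Preliminaries

**Problem Setting.** Rewards lie in $[0,1]$ and are independent across arms and rounds. At least one arm is suboptimal, so $W\ge1/\Delta\ge1$. Let $S_{i,n}$ and $\hat\mu_{i,n}$ be the sum and the mean of the first $n$ observations of arm $i$. The *count* $Q_i(t)$ is the number of observations of $i$ before round $t$. It equals the number of earlier pulls in $\mathcal N(i)$. We write $\mathbb P_t$ for probability given the history before round $t$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

**Algorithms.** Each algorithm defines scores $\theta_{i,n,t}$ and pulls an arm that maximizes $\theta_i(t)=\theta_{i,Q_i(t),t}$. The *winning score* is $M_t=\max_i\theta_i(t)$. Ties are broken by a fixed order of the labels or uniformly at random.

- **UCB-N** uses $\theta_{i,n,t}=\hat\mu_{i,n}+\sqrt{\beta_t/n}$, which is $\infty$ for $n=0$. The *anytime* version has $\beta_t=2\ln t$. The *horizon-tuned* version has $\beta_t=\beta$ for all $t$, with $\beta$ of order $\ln(KT)$.
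- **TS-N** draws $\theta_{i,n,t}\sim\mathrm{Beta}(1+S_{i,n},\,1+n-S_{i,n})$, independently given the rewards. For TS-N we take rewards to be Bernoulli. As usual, other rewards are first rounded at random.

## 4 Lower Bounds

We first show that the known bound cannot be improved in its stated form. All full proofs are in the appendix.

**Theorem 1 (Lower Bound).** There are an absolute constant $c>0$ and a sequence of graphs, mean vectors and horizons, with $\alpha\to\infty$ and a unique optimal arm, on which anytime UCB-N and TS-N both satisfy
$$R(T)\ge c\,W\ln\alpha\,\ln(KT).$$
The rewards are deterministic for UCB-N and Bernoulli for TS-N.

*Proof (sketch).* The graph has $\Theta(\ln\alpha)$ levels with geometrically decreasing gaps. Each level is an independent set of weight $\Theta(W)$. Edges between levels are dense enough that an independent set can use only a constant number of levels' worth of weight. They are also sparse enough that exploring the worse levels says little about the better ones.

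Pulling a better level first would reveal the worse levels cheaply. We prevent this with *shields*, which are auxiliary arms that keep a level well observed until all worse levels have been explored. The algorithm therefore pays for every level.

## 5 The Limits of Horizon Tuning

With a constant confidence level, the same loss occurs at every large horizon.

**Theorem 2.** There are absolute constants $c,C>0$ such that, on the instances of Theorem 1, UCB-N with any constant $\beta\ge1$ satisfies
$$R(T)\ge c\,W\beta\ln\alpha\qquad\text{for all }T\ge C\alpha^2\beta .$$

**Remark 1.** For $\beta$ of order $\ln(KT)$, this matches the upper bound of Mehta (2023). No analysis, phase-based or otherwise, can remove the factor.

## 6 Leader-Based Analysis of Anytime Algorithms

A horizon-tuned algorithm can finish exploring one level before it starts the next. An anytime algorithm must keep every count growing with $\ln t$. We now turn this difference into a regret bound.

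### 6.1 Paced Sequences

**Definition 2 (Paced Sequence).** Consider pulls $e=1,2,\dots$ of suboptimal arms $i_e$, with nondecreasing clock values $s_e\in[0,S]$. The sequence is *paced* with rates $m_i>0$ and slack $b>0$ if, for all $e$ and all $u\ge0$,
$$\#\{f\le e:\ i_f\in\mathcal N(i_e),\ s_f\ge s_e-u\}\le m_{i_e}(u+b).$$

Every subsequence of a paced sequence is paced.

**Lemma 1 (Leader Lemma).** Consider a paced sequence, and let $m_{\min}$ and $m_{\max}$ be the extreme rates of the arms in it. For every $h>0$,
$$\sum_e\Delta_{i_e}\le(h+b)\Big(\frac Sh+1+\ln\frac{m_{\max}}{m_{\min}}\Big)\max_{I\in\mathcal I}\sum_{i\in I}\Delta_im_i .$$

**Corollary 1.** If $m_i=c/\Delta_i^2$, then $\sum_e\Delta_{i_e}\le6cW\big(S+b(1+\ln\alpha)\big)$.

Thus $\ln\alpha$ multiplies only the slack. An upper bound on counts alone corresponds to a slack of order $\ln(KT)$. Bounding counts from both sides gives a much smaller slack.

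### 6.2 Regret Bounds

Let $\kappa=1$ for UCB-N. For TS-N, assume $\mu_*<1$ and let $\kappa=1-\mu_*$.

**Theorem 3.** There is an absolute constant $C$ such that, on every instance and for every $T$, anytime UCB-N and TS-N satisfy
$$R(T)\le C\,W\Big(\ln T+\ln(2\alpha)\ln\frac K{\kappa\Delta}\Big).$$

**Theorem 4.** On every instance,
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le
\begin{cases}2W&\text{for anytime UCB-N},\\[2pt]
\displaystyle\max_{I\in\mathcal I}\sum_{i\in I}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_*)}&\text{for TS-N}.\end{cases}$$

*Proof (sketch).* The evidence against arm $i$ is a random walk indexed by its count. Apart from exceptional pulls, $i$ is pulled in round $t$ only if its evidence is at most about $\ln t$. Conversely, by any earlier round $t'$ its evidence must have reached about $\ln t'$. The observations of $i$ between $t'$ and $t$ are therefore limited by $\ln t-\ln t'$. This is pacing with the clock $\ln t$, and Lemma 1 applies.

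**Remark 2.** On a graph without edges, the constant for TS-N equals the lower bound of Lai and Robbins (1985). On the instances of Theorem 1, $\ln(K/(\kappa\Delta))=O(\ln(KT))$, so the second term of Theorem 3 is attained up to a constant.

## 7 Conclusion

The factor $\ln\alpha$ is necessary for both UCB-N and TS-N. It multiplies $\ln T$ under horizon tuning, and is additive for the anytime algorithms. Replacing $\ln T$ by $\ln t$ in a confidence bound can thus improve the asymptotic regret by an unbounded factor.

The constants in our lower bounds are very large, so they say little about small graphs. We also do not know whether the dependence on $1-\mu_*$ in Theorem 3 is needed.

## A Appendix

### A.1 Posterior Estimates

Fix an arm with $n$ observations, sum $S$ and empirical mean $\hat\mu$. Let $\lambda(y)=\binom nSy^S(1-y)^{n-S}$. The TS-N score $\theta$ has density $(n+1)\lambda(y)\le n+1$.

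We have $\lambda(y)=\lambda(\hat\mu)e^{-n\,\mathrm{kl}(\hat\mu,y)}$ and $\lambda(\hat\mu)\ge1/(n+1)$. Since $\mathrm{kl}(\hat\mu,y)\le(\hat\mu-y)^2/(y(1-y))$,
$$(n+1)\lambda(y)\ge e^{-6n(y-\hat\mu)^2}\qquad\text{for }y\in[1/4,3/4].\tag{1}$$
For $n=0$ the exponent is read as zero. Next, $\mathbb P(\theta\ge y\mid S)=\mathbb P(\mathrm{Bin}(n+1,y)\le S\mid S)$. Hoeffding's inequality then gives, for $x>0$,
$$\mathbb P(\theta\ge\hat\mu+x\mid S)\le e^{-2nx^2},\qquad\mathbb P(\theta\ge\mu+x)\le2e^{-nx^2/2}.\tag{2}$$

**Lemma 2.** For TS-N and $\varepsilon\in(0,1]$, the expected number of rounds with $M_t<\mu_*-\varepsilon$ is $O(\varepsilon^{-2}\ln(2/\varepsilon))$. For anytime UCB-N, the expected number of rounds with $M_t<\mu_*$ is at most 2.

*Proof.* Fix an optimal arm $*$. For UCB-N, Hoeffding's inequality and a union bound over counts give $\mathbb P(\theta_*(t)<\mu_*)\le t^{-3}$.

For TS-N, we may assume $y=\mu_*-\varepsilon>0$. Let $p_n$ be the posterior probability that the score of $*$ exceeds $y$ after $n$ observations. Agrawal and Goyal (2017, Lemma 2.9) show that $\mathbb E[1/p_n-1]\le3/\varepsilon$ for $n<8/\varepsilon$, and that otherwise
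$$\mathbb E[1/p_n-1]=O\Big(e^{-\varepsilon^2n/2}+\frac{e^{-n\,\mathrm{kl}(y,\mu_*)}}{(n+1)\varepsilon^2}+\frac1{e^{\varepsilon^2n/4}-1}\Big).$$
By Pinsker's inequality, these bounds sum over $n$ to $O(\varepsilon^{-2}\ln(2/\varepsilon))$. Scores are independent given the history, so
$$\mathbb P_t(M_t<y)\le(1/p_{Q_*(t)}-1)\,\mathbb P_t(A_t=*).$$
Arm $*$ is pulled at most once at each count. Summing over $t$ proves the claim. ∎

### A.2 Lower Bounds

**The instance.** Set
$$c_1=1/900,\qquad c_2=12016,\qquad r=200c_2/c_1 .$$
For a large integer $J$, let $N=r^{200J}$, $\ell=\ln N$ and $\delta_j=r^{-j}$. The arms are as follows.

- For $1\le j\le J$, the *level* $V_j$ is an independent set of $N\delta_j$ arms with mean $\frac12-\delta_j$.
- $V_{J+1}$ consists of the optimal arm, with mean $\frac12$.
- For $1\le j\le J$, the *shield* $H_j$ consists of four disjoint cliques, each with $N^{6000}$ arms of mean $\frac12-\delta_j$. Every arm of $H_j$ is joined to every arm of $V_{j+1}$.

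The only other edges join $V_j$ to $V_k$ for $j<k\le J$. We choose them so that:

(a) each arm of $V_k$ has at most $2(4r)^{k-j}$ neighbors in $V_j$;

(b) any subset of $V_j$ and any subset of $V_k$, both of density at least $2^{-(k-j)}$, are joined by an edge.

To see that this is possible, let each arm of $V_k$ pick $2(4r)^{k-j}$ neighbors in $V_j$ independently and uniformly. A fixed pair of subsets violates (b) with probability at most
$$\exp\big(-4^{-(k-j)}\cdot2(4r)^{k-j}|V_k|\big)=e^{-2|V_j|}.$$
There are at most $4^{|V_j|}$ pairs, so some choice satisfies (b).

Consider an independent set, and let $j$ be a level in which its density is largest. By (b), its density in any other level $k\le J$ is below $2^{-|k-j|}$. Its densities therefore sum to at most 3, and
$$W\le3N+\sum_j4/\delta_j\le4N.$$
The shield cliques and the remaining single arms partition the graph into at most $N$ cliques, which we call *cells*. Arms in a cell always have equal counts. We have $N/r\le\alpha\le N$ and $K\le N^{6001}$.

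**Three properties.** Let $B=\beta$ for horizon-tuned UCB-N, and $B=\ell$ otherwise. Let $T_0=\lfloor N^2B\rfloor$. We will show that, with probability at least $1/2$, the following hold for all $t\le T_0$ and $j\le J$.

- **(P1)** If the first pull in $V_{j+1}$ occurs in round $t$, then $M_t\le\frac12+\delta_j$.
- **(P2)** If $M_t\le\frac12+\delta_j$, then at least half of the arms of $V_j$ have $Q_i(t)\ge c_1B/\delta_j^2$.
- **(P3)** $M_t\ge\frac12-\delta_J$, and $\theta_i(t)\le\mu_i+\sqrt{c_2B/Q_i(t)}$ for every arm $i$.

**The properties imply Theorems 1 and 2.** Let $\sigma_j$ be the first round with $M_t\le\frac12+\delta_j$. By (P3), an arm pulled with score above $\frac12+\delta_J$ has count below $c_2B/\delta_J^2$. Summing over cells, there are at most $2c_2BN^{1.01}<T_0$ such rounds up to $T_0$. Hence every $\sigma_j\le T_0$.

Let $j<J$. By (P3), an arm with gap $\delta_j$ is pulled only if its count is at most $4c_2B/\delta_j^2$. Each cell with that gap is therefore pulled at most $5c_2B/\delta_j^2$ times up to $T_0$. By (a), the number of observations that an arm of $V_k$, $k\le J$, receives from lower levels and from $H_{k-1}$ is at most
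$$\frac{5c_2B}{\delta_k^2}\Big(2\sum_{g\ge1}(4/r)^g+\frac4{r^2}\Big)\le\frac{100c_2B}{r\delta_k^2}=\frac{c_1B}{2\delta_k^2}.$$

By (P1), no higher level is pulled before $\sigma_k$. By (P2), at least half of the arms of $V_k$ have thus each been pulled at least $c_1B/(2\delta_k^2)$ times before $\sigma_k$. These pulls cost at least $c_1NB/4$. Summing over the levels and taking expectations,
$$R(T_0)\ge\frac{c_1NBJ}8\ge\frac{c_1}{6400\ln r}\,WB\ln\alpha .$$
Theorem 2 follows because $N\le r\alpha$. For Theorem 1, take $T=N^3\ge T_0$ and note that $\ln(KT)\le6004\,\ell$.

**The properties hold for UCB-N.** Rewards are deterministic, so $\theta_i(t)=\mu_i+\sqrt{\beta_t/Q_i(t)}$. Since $\beta_t\le6B$ for $t\le T_0$, (P3) is immediate.

For (P1), let $i$ be the first arm pulled in $V_{j+1}$. If $Q_i(t)=0$, then all of $H_j$ is unobserved and tied with $i$. Under a fixed tie-breaking order, we exclude this by placing the shields first. Under random tie-breaking it has probability at most $N\cdot N/N^{6000}$, because at most $N$ rounds have $M_t=\infty$.

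Otherwise $\theta_i(t)$ is finite, so the smallest count $n$ among the four cliques of $H_j$ is positive. These cliques have been observed only through their own pulls, so $Q_i(t)\ge4n$. With $y=\sqrt{\beta_t/n}$,
$$\tfrac12-\delta_j+y\le\theta_i(t)\le\tfrac12+y/2 .$$
Thus $y\le2\delta_j$, which gives (P1).

For (P2), the inequality $M_t\le\frac12+\delta_j$ forces $Q_i(t)\ge\beta_t/(4\delta_j^2)$ for every $i\in V_j$. It remains to check that $\beta_t\ge B$ for the anytime version. By (P1), no neighbor of $V_1$ is pulled before $\sigma_1$. All arms are observed by then, so $t\ge\sigma_1>|V_1|\ge\sqrt N$. Hence $\beta_t\ge\ell$.

**The properties hold for TS-N.** There are at most $N^6$ pairs $(n,t)$ with $0\le n<t\le T_0$. Put $x_n=4\sqrt{\ell/n}$ and $x_0=\infty$. With probability tending to 1 as $J\to\infty$, the following hold for all these pairs.

1. Every arm outside the shields has $\theta_{i,n,t}\le\min\{\mu_i+x_n,\ 1-N^{-11}\}$.
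2. Every arm has $\theta_{i,n,t}\le\mu_i+\sqrt{c_2\ell/n}$.
3. Every shield clique contains an arm whose score exceeds $\mu_i+2x_n$ if $x_n\le1/16$, and exceeds $1-N^{-11}$ if $x_n>1/16$.

By (2) and the density bound $n+1$, statements 1 and 2 fail with total probability at most $5/N$.

For statement 3, consider one shield arm. If $x_n\le1/16$, then $|\hat\mu_{i,n}-\mu_i|\le x_n$ with probability at least $1/2$. Integrating (1) over $[\mu_i+2x_n,\mu_i+3x_n]$ shows that the arm succeeds with probability at least $\frac12x_nN^{-1536}\ge N^{-1538}$.

If $x_n>1/16$, then $n<4096\ell$. All $n$ rewards equal 1 with probability at least $4^{-n}\ge N^{-5679}$. In that case the arm succeeds with probability at least $N^{-11}$.

Arms are independent, so a given clique fails at a given $(n,t)$ with probability at most $e^{-N}$. A union bound gives statement 3.

Statement 2, together with statement 3 for $H_J$, gives (P3).

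For (P1), let $i$ be the first arm pulled in $V_{j+1}$, and let $n\le Q_i(t)$ be the count of a clique of $H_j$. If $x_n>1/16$, a shield arm would beat $i$. Therefore $x_n\le1/16$, and
$$\tfrac12-\delta_j+2x_n<\theta_i(t)\le\tfrac12+x_n .$$
Thus $x_n<\delta_j$, which gives (P1).

For (P2), call $i\in V_j$ *typical* if $n(\hat\mu_{i,n}-\mu_i)^2\le\ell/100$ for all $1\le n\le c_1\ell/\delta_j^2$. Since $\delta_j^{-2}\le N^{1/100}$, Hoeffding's inequality shows that an arm is atypical with probability at most $2\ell N^{-1/100}$. By Markov's inequality, at least three quarters of every level is typical, except with probability $8J\ell N^{-1/100}\to0$.

Take a typical arm with count at most $c_1\ell/\delta_j^2$, and integrate (1) over $[\frac12+\delta_j,\frac12+2\delta_j]$. Its score exceeds $\frac12+\delta_j$ with probability at least
$$\delta_j\exp(-108c_1\ell-0.12\ell)\ge N^{-1/4}.$$
If the conclusion of (P2) fails in round $t$, there are at least $|V_j|/4$ such arms. Given all rewards and all earlier scores, the event $M_t\le\frac12+\delta_j$ then has probability at most $\exp(-N^{-1/4}|V_j|/4)\le e^{-\sqrt N}$. A union bound over $t$ and $j$ completes the proof. ∎

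### A.3 Proofs for Paced Sequences

**Assigning leaders.** Give each pull $e$ a thickness $a_e>0$, and define its load
$$\Lambda_e=\sum_{f\le e:\ i_f\in\mathcal N(i_e)}a_f .$$
Process the pulls in order. Assign to $e$ a finite union of intervals $U_e\subseteq[0,\Lambda_e]$ of length $a_e$, disjoint from $U_f$ for every earlier $f$ with $i_f\in\mathcal N(i_e)$. This is possible because those sets have total length at most $\Lambda_e-a_e$.

For each $x$, the pulls with $x\in U_e$ belong to distinct, pairwise nonadjacent arms. These are the leaders at position $x$. For weights $w_i\ge0$ and any nonincreasing $\varphi\ge0$, it follows that
$$\sum_ew_{i_e}a_e\varphi(\Lambda_e)\le\sum_ew_{i_e}\int_{U_e}\varphi\le\Big(\max_{I\in\mathcal I}\sum_{i\in I}w_i\Big)\int_0^\infty\varphi .\tag{3}$$

**Proof of Lemma 1.** Take $a_e=\exp(s_e/h)$ and $w_i=\Delta_im_i$. By pacing,
$$\frac{\Lambda_e}{a_e}=\int_0^\infty\frac{\exp(-u/h)}h\,\#\{f\le e:\ i_f\in\mathcal N(i_e),\ s_f\ge s_e-u\}\,du\le m_{i_e}(h+b).$$
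So $\Lambda_e\le x_e:=a_em_{i_e}(h+b)$. Each $x_e$ lies between $x_-=m_{\min}(h+b)$ and $x_+=\exp(S/h)\,m_{\max}(h+b)$.

Choose $\varphi(x)=\mathbf 1\{x\le x_+\}/\max\{x,x_-\}$. Then
$$w_{i_e}a_e\varphi(\Lambda_e)\ge\frac{w_{i_e}a_e}{x_e}=\frac{\Delta_{i_e}}{h+b},\qquad\int_0^\infty\varphi=1+\frac Sh+\ln\frac{m_{\max}}{m_{\min}}.$$
Substituting in (3) proves the lemma. ∎

**Proof of Corollary 1.** Apply Lemma 1 with $h=b$ to the pulls with gap at most $\alpha\Delta$. They cost at most $2cW(S+b+2b\ln\alpha)$.

For $k\ge0$, consider the pulls with gap in $(2^k\alpha\Delta,2^{k+1}\alpha\Delta]$. With unit thicknesses, their loads are at most $x=c(S+b)/(2^k\alpha\Delta)^2$. Inequality (3), with unit weights and $\varphi=\mathbf 1_{[0,x]}$, shows that there are at most $\alpha x$ of them. They cost at most $2^{1-k}c(S+b)/\Delta$. The sum over $k$ is at most $4cW(S+b)$. ∎

### A.4 Proofs of Theorems 3 and 4

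Fix $\rho\in(0,1/2]$ and set
$$\bar n=\Big\lceil\frac{32\ln(KT)}{\Delta^2}\Big\rceil,\qquad\eta=\frac{\kappa\Delta}{4\bar n},\qquad\Gamma=\frac{K\bar n}\eta,\qquad z=\ln\Gamma .$$
Note that $\Gamma\ge2K(\bar n+1)^2$ and $z\ge8$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Step 1: High scores are rare.** Suppose $n\ge8\ln(KT)/x^2$ and $t\le T$. For both algorithms, $\mathbb P(\theta_{i,n,t}\ge\mu_i+x)\le2(KT)^{-4}$. This follows from (2) for TS-N and from Hoeffding's inequality for UCB-N. Summing over $i$, $n$ and $t$ gives
$$\mathbb E\,\#\{t\le T:\ \exists i\text{ with }Q_i(t)\ge8\ln(KT)/x^2,\ \theta_i(t)\ge\mu_i+x\}\le1.\tag{4}$$
Each arm is pulled at most once at each count. Taking $x=\eta$ therefore gives
$$\mathbb E\,\#\{t\le T:\ M_t>\mu_*+\eta\}\le K\big(8\ln(KT)/\eta^2+1\big)+1\le\Gamma^2.\tag{5}$$

**Step 2: The evidence walk.** For a suboptimal arm $i$, define $L_{i,0}=0$ and
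$$L_{i,n}=\begin{cases}n\Delta_i(\mu_*-\hat\mu_{i,n})-n\Delta_i^2/2&\text{for UCB-N},\\ \ln\big(\lambda(\mu_i)/\lambda(\mu_*)\big)&\text{for TS-N},\end{cases}$$
where $\lambda$ is the likelihood from A.1. In both cases $L_{i,n}$ has bounded i.i.d. increments. Let
$$d_i(\rho)=-\rho^{-1}\ln\mathbb E\,e^{-\rho L_{i,1}}.$$
This is nonincreasing in $\rho$. As $\rho\to0$ it tends to $\mathbb E L_{i,1}$, which is $\Delta_i^2/2$ for UCB-N and $\mathrm{kl}(\mu_i,\mu_*)\le\ln(1/\kappa)$ for TS-N. In particular, $d_i(\rho)\le z$.

We also have $d_i(1/2)\ge\Delta_i^2/4$. For UCB-N this follows from Hoeffding's lemma. For TS-N, $\mathbb E e^{-L_{i,1}/2}$ is the Bhattacharyya coefficient of the two Bernoulli laws, which is at most $\sqrt{1-\Delta_i^2}$.

We now relate scores to evidence for $n\le\bar n$.

*UCB-N.* We claim that
$$\theta_{i,n,t}\ge\mu_*-\eta\ \Longrightarrow\ L_{i,n}\le\ln t+1,\tag{6}$$
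$$\theta_{i,n,t}\le\mu_*+\eta\ \Longrightarrow\ L_{i,n}\ge\ln t-\tfrac n2(\hat\mu_{i,n}-\mu_i)^2-1.\tag{7}$$
For (6), the hypothesis gives $L_{i,n}\le\Delta_i\sqrt{2n\ln t}-n\Delta_i^2/2+n\eta\le\ln t+1$. For (7), it gives $n\ge1$ and
$$\ln t\le\tfrac n2(\mu_*-\hat\mu_{i,n}+\eta)^2\le\tfrac n2(\mu_*-\hat\mu_{i,n})^2+1=L_{i,n}+\tfrac n2(\hat\mu_{i,n}-\mu_i)^2+1 .$$

*TS-N.* We claim that, given the rewards,
$$\mathbb P(\theta_{i,n,t}\ge\mu_*-\eta)\le2(n+1)e^{-L_{i,n}},\tag{8}$$
$$\mathbb P(\theta_{i,n,t}>\mu_*+\eta)\ge\tfrac\eta2\,\lambda(\mu_i)\,e^{-L_{i,n}}.\tag{9}$$
For (8), let $y=\mu_*-\eta>\mu_i$. The probability is at most $(n+1)\lambda(y)/\lambda(\mu_i)$. This is trivial if $\lambda(y)\ge\lambda(\mu_i)$. Otherwise the unimodal function $\lambda$ is nonincreasing on $[y,1]$, and we use $\lambda(\mu_i)\le1$. Finally, $\lambda(y)\le(1+\eta/\kappa)^n\lambda(\mu_*)\le2\lambda(\mu_*)$.

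For (9), note that $\lambda\ge(1-2\eta/\kappa)^n\lambda(\mu_*)\ge\lambda(\mu_*)/2$ on $[\mu_*+\eta,\mu_*+2\eta]$.

**Step 3: The good event.** Let $\mathcal E$ be the event that the following hold for all suboptimal $i$, all $0\le n'\le n\le\bar n$, and all $t\le T$.

- **(G1)** $L_{i,n}-L_{i,n'}\ge(n-n')d_i(\rho)-2z/\rho$.
- **(G2)** $n(\hat\mu_{i,n}-\mu_i)^2\le z$ whenever $n\ge1$.
- **(G3)** For TS-N, the likelihood after $n$ observations satisfies $\lambda(\mu_i)\ge\Gamma^{-2}$.
- **(G4)** $\sum_{u\le T}\mathbb P_u(M_u>\mu_*+\eta)\le\Gamma^3$.
- **(G5)** If $\theta_{i,n,t}\ge\mu_*-\eta$, then $L_{i,n}\le\ln t+2z$.

Each condition fails with probability at most $1/\Gamma$, as we now check.

For (G1), apply Markov's inequality to $e^{-\rho(L_{i,n}-L_{i,n'})}$ and take a union bound. For (G2), use Hoeffding's inequality. For (G3), the values of $S_{i,n}$ with probability below $\Gamma^{-2}$ have total probability at most $(n+1)\Gamma^{-2}$. Condition (G4) follows from (5) and Markov's inequality.

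For UCB-N, (G5) always holds by (6). For TS-N, fix the rewards, $i$ and $n$. Fewer than $e^{L_{i,n}}\Gamma^{-2}$ values of $t$ can violate (G5). By (8), a violation occurs with probability at most $2(n+1)\Gamma^{-2}$, and we sum over $i$ and $n$.

Hence $\mathbb P(\mathcal E^c)\le5/\Gamma$.

**Step 4: Counts are bounded from below.** We claim that on $\mathcal E$, for every suboptimal $i$ and every round $t'\le T$ with $Q_i(t')\le\bar n$,
$$\text{some }n'\le Q_i(t')\text{ satisfies }L_{i,n'}\ge\ln t'-7z.\tag{10}$$
If $t'\le\Gamma^4$, take $n'=0$. Otherwise, (G4) gives a round $u\in[t'/2,t']$ with
$$\mathbb P_u(\theta_i(u)>\mu_*+\eta)\le2\Gamma^3/t'<1 .$$
Take $n'=Q_i(u)$. For UCB-N the score is determined by the history, so $\theta_i(u)\le\mu_*+\eta$. Then (7) and (G2) give (10). For TS-N, (9) and (G3) give $\Gamma^{-3}e^{-L_{i,n'}}\le2\Gamma^3/t'$, which also gives (10).

**Step 5: Classifying the pulls.** Place each pull of a suboptimal arm $i$ in round $t$ in the first class that applies.

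*Class 1: $M_t<\mu_*-\Delta_i/2$.* Group the gaps into the intervals $[2^k\Delta,2^{k+1}\Delta)$ and apply Lemma 2 with $\varepsilon=2^{k-1}\Delta$. The expected cost is $O(\Delta^{-1}\ln(4/\Delta))=O(Wz)$.

*Class 2: $Q_i(t)>\bar n$.* Here $\theta_i(t)\ge\mu_i+\Delta/2$. By (4), the expected cost is at most 1.

*Class 3: $Q_i(t)<64z/\Delta_i^2$.* With all clock values zero, these pulls are paced with rates $65/\Delta_i^2$ and slack $z$. By Corollary 1, they cost $O(Wz\ln(2\alpha))$.

At most $K(\bar n+1)\le\Gamma$ pulls remain. Their expected cost on $\mathcal E^c$ is at most 5, so we only need to count them on $\mathcal E$.

*Class 4: $M_t<\mu_*-\eta$.* For UCB-N, Lemma 2 bounds the expected cost by 2. For TS-N, (G2) shows that such a pull requires
$$Q_i(t)\ge64z/\Delta_i^2\qquad\text{and}\qquad\hat\mu_{i,Q_i(t)}\le\mu_i+\Delta_i/8 .$$
These two conditions depend only on the history. When they hold, (2) gives $\mathbb P_t(\theta_i(t)\ge\mu_*-\Delta_i/2)\le\Gamma^{-18}$, and hence $\mathbb P_t(\theta_i(t)<\mu_*-\eta)\ge1/2$. By independence of the scores,
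$$\mathbb P_t\big(\theta_i(t)\ge\mu_*-\Delta_i/2,\ M_t<\mu_*-\eta\big)\le2\Gamma^{-18}\,\mathbb P_t(M_t<\mu_*-\eta).$$
Sum over $i$ and $t$, and apply Lemma 2 with $\varepsilon=\eta$. The expected cost is $O(1)$.

*Class 5: all other pulls.* Give a pull in round $t$ the clock value $\ln t$. Let $i$ be pulled in round $t$, let $t'\le t$, and take $n'$ from (10). By (G1), (G5) and (10),
$$\big(Q_i(t)-n'\big)d_i(\rho)\le\ln t-\ln t'+9z+2z/\rho .$$
The number of pulls in $\mathcal N(i)$ during rounds $t',\dots,t$ is $Q_i(t)-Q_i(t')+1$. Since $n'\le Q_i(t')$ and $d_i(\rho)\le z$, this number is at most
$$\frac{\ln t-\ln t'+7z/\rho}{d_i(\rho)}.$$
Thus, on $\mathcal E$, Class 5 is paced with $S=\ln T$, rates $1/d_i(\rho)$ and slack $b=7z/\rho$.

**Proof of Theorem 3.** Take $\rho=1/2$, so that the rates can be increased to $4/\Delta_i^2$. Applying Corollary 1 to Class 5 and adding the other classes gives
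$$R(T)=O\big(W\ln T+Wz\ln(2\alpha)\big).$$
Here $z=O\big(\ln(K/(\kappa\Delta))+\ln(1+\ln T)\big)$. With $a=1+\ln\alpha$, we have $a\ln(1+\ln T)\le\ln T+a\ln a$ and $\ln a\le\ln K$. The iterated logarithm is therefore absorbed by the two stated terms. ∎

**Proof of Theorem 4.** Fix the instance and $\rho$, and let $T\to\infty$. Then $z=o(\ln T)$, so Classes 1–4 cost $o(\ln T)$. Applying Lemma 1 to Class 5 with $h=b/\rho$ gives
$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le(1+\rho)\max_{I\in\mathcal I}\sum_{i\in I}\frac{\Delta_i}{d_i(\rho)} .$$
Letting $\rho\to0$ gives both constants. ∎
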